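\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,enumerate}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\hf}{\tfrac12}

\begin{document}
\title{Preconditioned policy gradient finds the optimal feedback\\ for strongly nonlinear regulators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Policy gradient methods are known to solve the linear-quadratic regulator and, from a warm start, its small nonlinear perturbations. We prove global convergence with no restriction on the size of the nonlinearity, for discounted control of systems $x_{t+1}=F(x_t)+Bu_t+\text{noise}$. Here the $Q$-function can have many local minima in the action, and the usual deterministic policy gradient can remain suboptimal forever. We multiply the gradient by the closed-loop Jacobian and average the policy over a shrinking neighborhood of each state. Under a nondegeneracy condition on $F$, this iteration converges from the zero policy to a feedback that is optimal among all controls. It uses the action gradient only at the actions currently taken. For a large class of systems the best of $K$ iterates is $O(1/K)$-optimal, with polynomial constants and no distribution mismatch coefficient. A small dither removes every condition on $F$. We also give a finite zeroth-order version driven by rollouts.
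\end{abstract}

\section{Introduction}

Policy gradient methods improve a feedback law by small steps against the derivative of its cost. In continuous control a standard form is the deterministic policy gradient \cite{silver}: at each state, the action moves against the action gradient of the $Q$-function. A basic question in reinforcement learning is when such a local rule finds the optimal policy.

For the linear-quadratic regulator (LQR) it does \cite{fazel}. Qu, Yu, Low and Wierman \cite{qu} and Han, Razaviyayn and Xu \cite{han} extended this to nearly linear systems. In \cite{han} the dynamics are $x_{t+1}=Ax_t+C\phi(x_t)+Bu_t$. If $\phi$ and $\nabla\phi$ have small Lipschitz constants, the cost is strongly convex near a policy built from the Riccati equation. Policy gradient started there finds the best policy of the form $-K_1x-K_2\phi(x)$. That paper asks how far from linear such guarantees can reach, and leaves highly nonlinear systems and general costs open.

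The obstacle is that a large nonlinearity can make the $Q$-function nonconvex in the action. The optimal action then jumps between wells as the state varies, while a gradient step keeps each action in its current well. The usual remedy is a randomized policy that tries all actions. We show that a deterministic policy already has the information it needs. Different states can be steered to the same next state, so a continuous policy collectively tries every next state that any one of them can reach. The right preconditioner passes this information between states.

\paragraph{Our Contributions.}
Write the policy as a function $\pi$ of the free response $z=F(x)$, and let $g^\pi$ be its deterministic policy gradient. We study the iteration
\[
\pi\ \longleftarrow\ \text{local average of}\ \ \pi-\eta\,(I+\nabla\pi\,B)\,g^\pi .
\]
Our main result, Theorem \ref{thm:main}, shows that both the policy and its cost converge to the optimum over all nonanticipative controls. The state cost is any bounded measurable function, and $F$ need only be nondegenerate. For example, it may have a Lipschitz, uniformly invertible Jacobian, or describe a mechanical system with an arbitrary position-dependent force. In these two cases the best iterate has error $O(1/K)$, with a constant that is polynomial in the depth of the wells and in the inverse noise level.

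Corollary \ref{cor:any} covers every measurable $F$. Corollary \ref{cor:quad} covers quadratic costs with bounded kernels $\phi$ of any size. Theorem \ref{thm:zero} treats a finite algorithm that uses sampled costs. Proposition \ref{prop:fail} shows that the same iteration can fail if the preconditioner is removed.

Our setting differs from that of \cite{han} in having process noise and a discount factor. Our policies are nonparametric, and our rates are sublinear. The number of iterations is polynomial in the dimension, but the work per iteration is not. In this generality that is unavoidable (Section \ref{sec:zero}).

\paragraph{Related Work.}
Three groups of results are relevant.

First, there are global guarantees that rest on a benign one-step problem. Besides \cite{fazel,qu,han}, Chen and Agazzi \cite{chen} treat LQR with nonlinear policies by a homotopy in the discount factor. Bhandari and Russo \cite{bhandari} assume that the policy improvement problem has no suboptimal stationary points. Ju and Lan \cite{ju} study deterministic policies on general spaces. They prove global optimality when the advantage is convex in the action, and stationarity otherwise. The results for controlled diffusions in \cite{zhou,bai} use convexity in the control at each instant.

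Second, randomized policies can handle nonconvex $Q$-functions. Natural policy gradient and its Fisher--Rao flow \cite{agarwal,kerimkulov} use the value of $Q$ at every action. Wasserstein policy gradient \cite{zhu,siska} uses action gradients and solves an entropy-regularized problem. Its rate depends on a log-Sobolev constant, which for multiple wells is in general exponentially small in their depth divided by the temperature. We know of no earlier polynomial bound on the iterations needed to reach the unregularized optimum by on-policy action gradients of a nonconvex $Q$-function.

Third, we borrow several ideas. Policies given by the gradient of a value estimate are classical \cite{doya}. Preconditioning by the Jacobian of a gradient map appears in the Wasserstein mirror flows of Deb, Kim, Pal and Schiebinger \cite{deb}. Hopf's formula \cite{bardi} shows that a Hamilton--Jacobi equation can encode a global optimization even when the Hamiltonian is nonconvex, and our comparison argument follows the monotone schemes of Crandall and Lions \cite{crandall}. Passing from statewise regret to cost through the performance difference lemma \cite{kakade} follows \cite{evendar,agarwal}. What is new is that a policy gradient step can be made into such a monotone scheme, and the regret bound that results.

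\paragraph{Notation.}
We use $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. $C_b^\infty$ consists of the smooth functions whose derivatives of each order $\ge0$ are bounded. The symbol $\partial$ differentiates along the columns of $B$. Thus $\partial f=B^\top\nabla f$ and $\partial^2f=B^\top\nabla^2f\,B$ for scalar $f$, and $\partial\pi=\nabla\pi\,B$ for $\pi:\R^n\to\R^p$.

\section{Problem Setup}

The state $x_t\in\R^n$ and the control $u_t\in\R^p$ obey
\begin{equation}\label{eq:dyn}
x_0=y+w_0,\qquad x_{t+1}=F(x_t)+Bu_t+w_{t+1}.
\end{equation}
Here $F$ is Borel, $y\in\R^n$, and the $w_t$ are independent $\mathcal N(0,\sigma^2I)$ with $\sigma>0$. The drift in \cite{han} is $F(x)=Ax+C\phi(x)$. A control may depend on the past and on independent randomness. Its cost is
\begin{equation}\label{eq:cost}
J(y;u)=\E\sum_{t\ge0}\gamma^t\big(q(x_t)+\hf|u_t|^2\big),
\end{equation}
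where $\gamma\in(0,1)$ and $q$ is Borel with $0\le q\le\bar q$, for some $\bar q>0$. Any positive definite control weight reduces to this one by rescaling $u$. Let $J^*(y)$ be the infimum over all controls. Our bounds for the exact iteration are uniform in $y$.

A \emph{policy} is a bounded Borel map $\pi:\R^n\to\R^p$, applied as
\[
u_t=\pi(z_t),\qquad z_t=F(x_t).
\]
Denote its cost by $J^\pi$, and set
\[
W^\pi=\gamma J^\pi,\qquad Q^\pi(z,u)=\hf|u|^2+W^\pi(z+Bu),\qquad V^\pi(z)=Q^\pi(z,\pi(z)).
\]
These are the usual action and state values, without the sunk cost $q(x)$. They satisfy
\begin{equation}\label{eq:bell}
J^\pi(y)=\E\big[q(y+w_0)+V^\pi(F(y+w_0))\big].
\end{equation}
Define $W^*$ and $Q^*$ from $J^*$ in the same way, and let $V^*(z)=\min_uQ^*(z,u)$. By standard dynamic programming \cite{bertsekas}, $(J^*,V^*)$ satisfies \eqref{eq:bell}, and a Borel minimizer $\pi^*$ of $Q^*$ is optimal for every $y$. So nothing is lost by letting policies depend on $x$ through $F(x)$.

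We use the constants
\begin{equation}\label{eq:const}
\begin{gathered}
M=\frac{\bar q}{1-\gamma},\qquad P=2\sqrt M,\qquad U=\frac{3M}{1-\gamma},\\
L=\frac{U\|B\|}{\sigma},\qquad L'=\frac{U\|B\|^2}{\sigma^2},\qquad G=L+(2+L')P .
\end{gathered}
\end{equation}
Comparison with the zero control gives $0\le J^*,V^*\le M$ and $|\pi^*|\le P$.

If $|\pi|\le P$, then \eqref{eq:bell} expresses $J^\pi$ as the Gaussian smoothing of a function with values in $[0,U]$. Differentiating the Gaussian density gives $W^\pi\in C_b^\infty$ and
\begin{equation}\label{eq:Wreg}
|\nabla W^\pi|\le U/\sigma,\qquad |\partial W^\pi|\le L,\qquad \|\partial^2W^\pi\|\le L'.
\end{equation}
Since $\hf|a|^2-\hf|u|^2\le a\cdot(a-u)$ and $G\ge P+L$, we also have
\begin{equation}\label{eq:Qlip}
Q^\pi(z,a)\le Q^\pi(z,u)+G|a-u|\qquad\text{for }|a|\le P\text{ and all }u\in\R^p.
\end{equation}

\section{Proposed Algorithm}

The deterministic policy gradient is the field
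\[
g^\pi(z)=\nabla_uQ^\pi(z,\pi(z))=\pi(z)+\partial W^\pi(z+B\pi(z)).
\]
The derivative of $J^\pi$ in a direction $h$ is $\E\sum_t\gamma^tg^\pi(z_t)\cdot h(z_t)$ \cite{silver}.

\paragraph{Preconditioned Update.}
Let $\xi\in\R^p$ have density proportional to $e^{-|\xi|}$, so that $\E|\xi|=p$ and $\E|\xi|^2=p(p+1)$. Define the local average
\[
S_rf(z)=\E f(z+rB\xi).
\]
Algorithm \ref{alg:pg} multiplies $g^\pi$ by $I+\partial\pi$, which is the Jacobian of the closed-loop map $z\mapsto z+B\pi(z)$ in the actuated directions. It then averages over a radius proportional to the step size. The radii may be arbitrarily small from the start, and every iterate is a deterministic policy. We abbreviate $J^{\pi_k},W^{\pi_k},\dots$ to $J_k,W_k,\dots$

\begin{algorithm}[ht]
\caption{Preconditioned Policy Gradient}\label{alg:pg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} policy $\pi_0$, step sizes $\eta_k$, and radii $r_k=2G\eta_k$.
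\FOR{$k=0,1,2,\dots$}
\STATE $H_k=I+\partial\pi_k$.
\STATE $\pi_{k+1}=S_{r_{k+1}}\big[\pi_k-\eta_kH_k\,g_k\big]$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Initialization.}
One may take $\pi_0=0$. More generally, call $\pi_0$ \emph{admissible} if $\pi_0=-\partial S_{r_0}v_0$ for some $v_0\in C_b^\infty$ with $0\le v_0\le\bar q$ and $\partial^2v_0\preceq I$.

The iterates remain gradients. Indeed, for a smooth policy the chain rule gives
\begin{equation}\label{eq:chain}
\partial V^\pi=(I+\partial\pi)^\top g^\pi-\pi .
\end{equation}
If $\pi_k=-\partial s_k$, then $H_k$ is symmetric, and \eqref{eq:chain} gives $\pi_k-\eta_kH_kg_k=-\partial[(1-\eta_k)s_k+\eta_kV_k]$. By induction, Algorithm \ref{alg:pg} is equivalent to the following recursion in $C_b^\infty$:
\begin{equation}\label{eq:pot}
s_k=S_{r_k}v_k,\qquad \pi_k=-\partial s_k,\qquad v_{k+1}=(1-\eta_k)s_k+\eta_kV_k .
\end{equation}

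This form explains the method. With $W$ frozen, \eqref{eq:pot} discretizes the equation
\[
\dot v+v=\hf|\partial v|^2+W(z-B\,\partial v).
\]
For each target $y$, the cost $\hf|u|^2+W(y)$ of steering $z=y-Bu$ to $y$ is a stationary solution. A comparison principle pushes $v$ below all of these solutions at once, and hence below their minimum over targets.

\paragraph{Zeroth-order Version.}
Recursion \eqref{eq:pot} uses only costs of the current policy, so it can be run from rollouts. Suppose $B$ has full column rank, and complete it to an invertible matrix $\bar B=[B,B_\perp]$. Let $\mathcal G=r\bar B\Z^n$, and let $[z]=r\bar B\lfloor\bar B^{-1}z/r\rfloor$ be the rounding of $z$ to this grid. With $b_1,\dots,b_p$ the columns of $B$, put
\[
\mathsf Sv(z)=\frac1{2p}\sum_{i=1}^p\big(v(z+rb_i)+v(z-rb_i)\big),\qquad
(\mathsf Dv)_i(z)=\frac{v(z+rb_i)-v(z-rb_i)}{2r}.
\]
Algorithm \ref{alg:zero} needs the matrix $B$, the free responses $z_t$, and a simulator that can be restarted. A rollout from $z$ sets $z_0=z$ and omits the cost $q(x_0)$.

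\begin{algorithm}[ht]
\caption{Zeroth-order Version}\label{alg:zero}
\begin{algorithmic}[1]
\STATE \textbf{Input:} start $y$, step $\eta\le1/2$, radius $\Lambda$, integers $K,N,T$. Set $r=2pG\eta$ and $v_0=0$ on $\mathcal G$.
\FOR{$k=0,\dots,K-1$}
\STATE Set $a_k=-\mathsf Dv_k$. The controller $\pi_k$ applies $a_k([z_t])$ until this action first has norm greater than $P$. From that time on it applies zero.
\STATE For $z\in\mathcal G$ with $|z|\le\Lambda$, let $\widehat V_k(z)$ be the mean discounted cost of $N$ rollouts of $\pi_k$ from $z$, each of length $T$. Set $\widehat V_k=0$ elsewhere.
\STATE Estimate $J_k(y)$ from $N$ further rollouts of length $T$.
\STATE $v_{k+1}=(1-\eta)\mathsf Sv_k+\eta\widehat V_k$.
\ENDFOR
\RETURN the controller with the smallest estimated cost.
\end{algorithmic}
\end{algorithm}

\section{Main Results}

Our only assumption on $F$ is that it does not collapse the noise in the actuated directions. Define
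\[
\omega(\rho)=\sup\Big\{\big|\E\big[f(F(y+w_0)+Ba)-f(F(y+w_0))\big]\big|:\ y\in\R^n,\ |a|\le\rho,\ f\text{ Borel},\ |f|\le1\Big\}.
\]

\begin{Assumption}\label{ass}
$\omega(\rho)\to0$ as $\rho\to0$.
\end{Assumption}

We call the system \emph{$\kappa$-regular} if $\omega(\rho)\le\kappa\rho$ for all $\rho$. Neither property limits the size of the nonlinearity.

\begin{Example}\label{ex}
\begin{enumerate}[(a)]
\item If $F$ has a Lipschitz Jacobian with a bounded inverse, the system is $\kappa$-regular for some $\kappa$.
\item If $F(x+\Xi a)=F(x)+Ba$ for a matrix $\Xi$ and all $x,a$, the system is $\kappa$-regular with $\kappa=\|\Xi\|/\sigma$.
\item If $F(x)=Ax+C\phi(x)$, where $\phi$ is real analytic and periodic in each coordinate, and $\det\nabla F\not\equiv0$, then Assumption \ref{ass} holds.
\end{enumerate}
\end{Example}

Case (a) contains the time-$h$ flow of any vector field with bounded first and second derivatives. Case (b) contains the mechanical systems
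\[
F(x^1,x^2)=\big(x^1+hx^2+h^2f(x^1),\ x^2+hf(x^1)\big),\qquad Ba=(h^2Ea,\,hEa),\qquad \Xi a=(0,\,hEa),
\]
for any Borel force $f$ and any actuation matrix $E$. In case (b), Algorithm \ref{alg:pg} can be run on $\pi\circ F$ directly, by differentiating and averaging along $\Xi$. It then needs no knowledge of $F$. Case (c) contains the kernel $\phi=\ell\sin$ from the experiments of \cite{han}, for invertible $A$ and every $\ell$ and $C$.

\begin{proof}[Proof of Example \ref{ex}]
(a) The field $\Xi(x)=\nabla F(x)^{-1}B$ is bounded and Lipschitz. For $f\in C^1_c$ we have $a\cdot\partial f(F(x))=\nabla(f\circ F)(x)\cdot\Xi(x)a$. Gaussian integration by parts gives
\[
\big|\E[a\cdot\partial f(F(x_0))]\big|=\big|\E\big[f(F(x_0))\big(\sigma^{-2}w_0\cdot\Xi(x_0)a-\operatorname{div}(\Xi a)(x_0)\big)\big]\big|\le\kappa|a|\sup|f| .
\]
Apply this to $f(\cdot+tBa)$ and integrate over $t\in[0,1]$. Test functions in $C_c^1$ determine the total variation norm.

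(b) Shifting $F(x_0)$ by $Ba$ amounts to shifting $y$ by $\Xi a$. This changes the Gaussian density by at most $|\Xi a|/\sigma$ in $L^1$.

(c) Outside a closed null set, $F$ is a local diffeomorphism. Hence $F(y+w_0)$ has a density, which depends continuously on $y$ in $L^1$. Adding a period to $y$ only translates this density, so $y$ may be restricted to a compact set. Translation is uniformly continuous on compact subsets of $L^1$.
\end{proof}

\subsection{Landscape and Global Convergence}

We first observe that every spurious stationary policy is discontinuous. This needs no assumption on $F$.

\begin{Proposition}\label{prop:land}
A continuous policy $\pi$ with $g^\pi\equiv0$ on $\R^n$ is optimal.
\end{Proposition}

\begin{proof}
Fix $z$ and a global minimizer $u$ of $Q^\pi(z,\cdot)$. Then $u=-\partial W^\pi(z+Bu)$. Since $\pi$ is bounded and continuous, Brouwer's theorem gives an $a$ with $a=u-\pi(z+Ba)$. Stationarity at $z+Ba$ now reads $\pi(z+Ba)=-\partial W^\pi(z+Bu)=u$. Hence $a=0$ and $\pi(z)=u$. So $V^\pi\le Q^\pi$ everywhere, and Lemma \ref{lem:pd} shows that $\pi$ is optimal.
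\end{proof}

A gradient method may still develop jumps in the wrong places, as in Section \ref{sec:example}. Our main theorem shows that Algorithm \ref{alg:pg} does not. For $K\ge1$ and $0\le k<K$ put
\begin{gather*}
\Gamma_K=\prod_{j<K}(1-\eta_j),\qquad \alpha_k=\eta_k\frac{\Gamma_K}{\Gamma_{k+1}},\qquad e_k=Gp(p+2)\big(r_k+P\omega(r_k)\big),\\
\bar e_K=\sum_{k<K}\alpha_ke_k,\qquad \delta_K=2M\Gamma_K+\frac{2\bar e_K}{1-\gamma}.
\end{gather*}
The weights $\alpha_k$ depend on $K$ and sum to $1-\Gamma_K$.

\begin{Theorem}\label{thm:main}
Let Assumption \ref{ass} hold. Run Algorithm \ref{alg:pg} from an admissible policy, with positive nonincreasing steps so small that $\eta_0\le1/(2+2L')$ and $e_0\le\bar q/2$. Then the following hold for all $K\ge1$ and $y\in\R^n$.
\begin{enumerate}[(a)]
\item Every iterate satisfies $|\pi_k|\le P$, and $H_k$ is symmetric and positive semidefinite. It is positive definite if $\pi_0=0$.
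\item $\displaystyle\sum_{k<K}\alpha_k\big(J_k(y)-J^*(y)\big)\le\delta_K$.
\item With $\delta_K'=p\big(7\sqrt{\delta_K}+P\omega(\sqrt{\delta_K})\big)$, the last iterate satisfies
\[
\E|\pi_K(z_0)-\pi^*(z_0)|\le\delta_K',\qquad J_K(y)-J^*(y)\le\frac{G\,\delta_K'}{1-\gamma}.
\]
If $\eta_k\to0$ and $\sum_k\eta_k=\infty$, both bounds tend to zero.
\item Suppose the system is $\kappa$-regular, and let $C_\kappa=2G^2p(p+2)(1+P\kappa)$. The steps $\eta_k=2/(k+k_0)$ with $k_0\ge\max\{4+4L',\,4C_\kappa/\bar q\}$ are allowed, and they give
\[
\delta_K\le\frac{2Mk_0^2}{(K+k_0)^2}+\frac{8C_\kappa}{(1-\gamma)K}.
\]
\end{enumerate}
\end{Theorem}

In case (d), the best iterate for a given start has error $O(1/K)$, and the last iterate has error $O(1/\sqrt K)$. The constants are bounded by polynomials in $p$, $\bar q$, $\|B\|/\sigma$, $\kappa$ and $1/(1-\gamma)$. The drift and the state dimension enter only through $\kappa$. An allowed constant step $\eta$ gives $\delta_K\le2Me^{-\eta K}+2C_\kappa\eta/(1-\gamma)$.

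The proof uses Lemmas \ref{lem:pd}--\ref{lem:bias}, which are proved in Section \ref{sec:proofs}. Let $\mathcal M$ be the set of probability measures $\mu$ on $\R^n$ such that
\[
\Big|\int\big(f(z+Ba)-f(z)\big)\,d\mu\Big|\le\omega(|a|)\sup|f|\qquad\text{for all $a$ and all bounded Borel $f$.}
\]
This set is closed under mixtures and translations. By conditioning on the past, it contains the law of $z_t$ under every control.

\begin{proof}[Proof of Theorem \ref{thm:main}]
We show by induction that
\begin{equation}\label{eq:inv}
0\le v_k\le2M,\qquad \partial^2v_k\preceq I .
\end{equation}
This holds for $k=0$. Whenever it holds, Taylor's formula gives
\[
0\le v_k\big(z-B\,\partial v_k(z)\big)\le v_k(z)-\hf|\partial v_k(z)|^2 .
\]
Hence $|\partial v_k|\le P$ and $|\pi_k|\le P$, so \eqref{eq:Wreg} and \eqref{eq:Qlip} apply to $\pi_k$.

Assume \eqref{eq:inv} for all $k<K$. Clearly $v_K\ge0$, and Lemma \ref{lem:semi} gives $\partial^2v_K\preceq I$. We obtain the bound $v_K\le2M$ together with (b).

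\emph{Step 1: comparison with every action.} Fix a target $y'\in\R^n$. On functions of $u\in\R^p$ define $Sf(u)=\E f(u+r_k\xi)$ and $D=\nabla S$. By Lemma \ref{lem:kernel}, this pair meets the hypotheses of Lemma \ref{lem:comp} with $\lambda=1/r_k$ and $m=m_k=p(p+1)r_k^2$. Moreover,
\[
\eta_kG\lambda=\hf\le1-\eta_k,\qquad m_k/2\le\eta_ke_k .
\]
For $\varphi(u)=v_k(y'-Bu)$, symmetry of $\xi$ gives $S\varphi(u)=s_k(y'-Bu)$ and $D\varphi(u)=\pi_k(y'-Bu)$. By \eqref{eq:Qlip},
\[
V_k(y'-Bu)\le\hf|u|^2+W_k(y')+G|D\varphi(u)-u| .
\]
So Lemma \ref{lem:comp} propagates the inequality $v_k(y'-Bu)\le\hf|u|^2+c_k$, for all $u$, with
\[
c_0=\bar q,\qquad c_{k+1}=(1-\eta_k)c_k+\eta_k\big(W_k(y')+e_k\big).
\]
Solve this recursion and take $y'=z+Bu$. For all $z$ and $u$ we get
\begin{equation}\label{eq:upper}
v_K(z)\le\sum_{k<K}\alpha_kQ_k(z,u)+\Gamma_K\big(\bar q+\hf|u|^2\big)+\bar e_K .
\end{equation}

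\emph{Step 2: comparison with the actions taken.} Write \eqref{eq:pot} as
\[
v_{k+1}=(1-\eta_k)v_k+\eta_kV_k-(1-\eta_k)(v_k-s_k).
\]
For $\mu\in\mathcal M$, Lemma \ref{lem:bias} gives $|\int(v_k-s_k)\,d\mu|\le\eta_ke_k$. Since $v_0\ge0$, it follows that
\begin{equation}\label{eq:lower}
\int v_K\,d\mu\ge\sum_{k<K}\alpha_k\int V_k\,d\mu-\bar e_K .
\end{equation}

\emph{Step 3: regret.} Take any control $u$ of finite cost. Apply \eqref{eq:upper} at $(z_t,u_t)$ and \eqref{eq:lower} to the law of $z_t$:
\[
\sum_{k<K}\alpha_k\,\E\big[V_k(z_t)-Q_k(z_t,u_t)\big]\le\Gamma_K\big(\bar q+\hf\E|u_t|^2\big)+2\bar e_K .
\]
Multiply by $\gamma^t$, sum over $t$, and use Lemma \ref{lem:pd}:
\begin{equation}\label{eq:regret}
\sum_{k<K}\alpha_k\big(J_k(y)-J(y;u)\big)\le\Gamma_K\Big(M+\E\sum_t\gamma^t\hf|u_t|^2\Big)+\frac{2\bar e_K}{1-\gamma}.
\end{equation}
For the optimal control the expectation is at most $M$, which proves (b).

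For the zero control, \eqref{eq:regret} gives $\sum_k\alpha_kJ_k\le M+2\bar e_K/(1-\gamma)$ everywhere. Insert this into \eqref{eq:upper} with $u=0$. Using $\bar q+\gamma M=M$ and $\bar e_K\le e_0\le\bar q/2$, we find
\[
v_K\le\bar q+\gamma M+\frac{2\gamma\bar e_K}{1-\gamma}+\bar e_K\le M+\frac{2\bar e_K}{1-\gamma}\le2M .
\]
This closes the induction. Part (a) follows from $H_k=S_{r_k}(I-\partial^2v_k)$ and Lemma \ref{lem:semi}, since $\hf-\eta_kL'>0$.

\emph{Step 4: the last iterate.} We have $\Gamma_K\bar q+\bar e_K\le(1-\gamma)\delta_K$ and $W^*\ge0$. So (b) and \eqref{eq:upper} give $v_K(z)\le Q^*(z,u)+\delta_K$ for all $z,u$. Apply this at $(z+r_KB\xi,\ \pi^*(z)-r_K\xi)$ and average over $\xi$:
\[
s_K\le V^*+m_K/2+\delta_K .
\]
Also $m_K/2\le\eta_Ke_K\le\eta_{K-1}e_{K-1}\le\bar e_K\le\delta_K$. Hence $\Delta:=V^*+2\delta_K-s_K$ is nonnegative. On the other hand, $V_k\ge V^*$, so \eqref{eq:lower} and Lemma \ref{lem:bias} give
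\[
\int\Delta\,d\mu\le2\delta_K+M\Gamma_K+2\bar e_K\le3\delta_K\qquad(\mu\in\mathcal M).
\]
Let $a\in\R^p$. From $\partial^2s_K\preceq I$ and $\Delta(z)\ge0$ we get the first inequality below. Using the action $\pi^*(z)+a$ at $z-Ba$ gives the second:
\begin{align*}
V^*(z+Ba)&\le V^*(z)-a\cdot\pi_K(z)+\hf|a|^2+\Delta(z+Ba),\\
V^*(z-Ba)&\le V^*(z)+a\cdot\pi^*(z)+\hf|a|^2 .
\end{align*}
Applied on short segments, the second also shows $|V^*(z+Ba)-V^*(z)|\le P|a|$. Add the two inequalities, and do the same with $-a$ in place of $a$. This yields
\[
|a\cdot(\pi_K-\pi^*)(z)|\le\Delta(z+Ba)+\Delta(z-Ba)+|a|^2+2V^*(z)-V^*(z+Ba)-V^*(z-Ba).
\]
By Lemma \ref{lem:bias}, the right side has $\mu$-integral at most $6\delta_K+|a|^2+P|a|\omega(|a|)$. Let $a$ run over the coordinate vectors scaled to length $\sqrt{\delta_K}$. We obtain $\int|\pi_K-\pi^*|\,d\mu\le\delta_K'$ for every $\mu\in\mathcal M$. Along the trajectory of $\pi_K$, Lemma \ref{lem:pd} and \eqref{eq:Qlip} then give
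\[
J_K(y)-J^*(y)=\E\sum_t\gamma^t\big[Q^*(z_t,\pi_K(z_t))-V^*(z_t)\big]\le\frac{G\delta'_K}{1-\gamma}.
\]
If $\sum_k\eta_k=\infty$, then $\Gamma_K$ and each fixed $\alpha_k$ tend to zero as $K\to\infty$. If also $\eta_k\to0$, then $e_k\to0$, and so $\bar e_K\to0$. This proves (c).

\emph{Step 5: the rate.} In case (d) we have $e_k\le C_\kappa\eta_k$, so both step conditions hold. The products telescope:
\[
\Gamma_K=\frac{(k_0-2)(k_0-1)}{(K+k_0-2)(K+k_0-1)},\qquad \alpha_k=\frac{2(k+k_0-1)}{(K+k_0-2)(K+k_0-1)} .
\]
Thus $\Gamma_K\le k_0^2/(K+k_0)^2$ and $\bar e_K\le4C_\kappa/K$.
\end{proof}

\subsection{Arbitrary Drifts and Quadratic Costs}

Assumption \ref{ass} can be enforced by a small dither.

\begin{Corollary}\label{cor:any}
Let $F$ be any Borel map and let $\tau>0$. Consider the randomized feedbacks
\[
u_t=\theta_t+\pi\big(F(x_t)+B\theta_t\big),\qquad\theta_t\sim\mathcal N(0,\tau^2I_p)\ \text{independent}.
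\]
Run Algorithm \ref{alg:pg} on the system that includes the dither, with the steps of Theorem \ref{thm:main}(d) for $\kappa=1/\tau$. The costs $J_k$ of the resulting randomized feedbacks satisfy
\[
\sum_{k<K}\alpha_k\big(J_k(y)-J^*(y)\big)\le\delta_K+\frac{P\tau\sqrt p+\tau^2p}{1-\gamma}.
\]
With $\tau$ a small multiple of $\varepsilon$, one of the first $O(\varepsilon^{-2})$ iterates is $\varepsilon$-optimal. This bound depends on neither $F$ nor $n$.
\end{Corollary}

\begin{proof}
The system including the dither has state $(x,x')\in\R^{n+p}$, drift $(F(x)+(\tau/\sigma)Bx',\,0)$, input map $u'\mapsto(Bu',0)$, state cost $q(x)$ and start $(y,0)$. Then $\theta_t=(\tau/\sigma)x_t'$ has the required law. Example \ref{ex}(b) applies with $\Xi a=(0,\sigma a/\tau)$, which gives $\kappa=1/\tau$.

A control $u'$ in this system produces the same $x_t$ as the control $u'+\theta$ in \eqref{eq:dyn}. The choice $u_t'=\pi^*(F(x_t))-\theta_t$ shows that the new optimal cost is at most $J^*+\tau^2p/(2(1-\gamma))$. Conversely, if $|u_t'|\le P$, adding $\theta_t$ raises the expected control cost by at most $P\tau\sqrt p+\tau^2p/2$ per step. Now apply Theorem \ref{thm:main}(b) and (d), where $C_\kappa$ and $k_0$ can be taken to be $O(1/\tau)$.
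\end{proof}

We next return to the quadratic costs of \cite{han}. Let $F(x)=Ax+C\phi(x)$, with $(A,B)$ stabilizable and $\phi$ bounded and Borel. Take the running cost $x^\top Q_xx+u^\top Ru$ with $Q_x,R\succ0$. Let $X$ be the stabilizing solution of the discounted Riccati equation
\[
X=Q_x+A^\top\tilde XA,\qquad \tilde X=\gamma X-\Theta^\top\tilde R\Theta,\qquad\tilde R=R+\gamma B^\top XB,\qquad\Theta=\gamma\tilde R^{-1}B^\top X .
\]
Substitute $u=-\Theta F(x)+(2\tilde R)^{-1/2}\tilde u$. The choice $\tilde u=0$ is the discounted form of the initial policy in \cite{han}. The \emph{reduced problem} has control $\tilde u$ and data
\[
\tilde F=(I-B\Theta)F,\qquad\tilde B=B(2\tilde R)^{-1/2},\qquad\tilde q(x)=F(x)^\top\tilde XF(x)-x^\top A^\top\tilde XAx .
\]
Let $\tilde q_\beta$ be $\tilde q$ clipped to $[-\beta,\beta]$.

\begin{Corollary}\label{cor:quad}
Let $(F,B)$ satisfy Assumption \ref{ass}. Run Algorithm \ref{alg:pg} from zero on the reduced problem with state cost $\beta+\tilde q_\beta$. Use steps allowed by Theorem \ref{thm:main}, with $\eta_k\to0$ and $\sum_k\eta_k=\infty$. Then the original quadratic costs satisfy
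\[
\limsup_{k\to\infty}\big(J_k(y)-J^*(y)\big)\le c/\beta,
\]
where $c$ does not depend on $\beta$. If $(1+|x|)|\phi(x)|$ is bounded, the limit is zero for all large $\beta$. If the system is $\kappa$-regular, accuracy $\varepsilon$ takes a number of iterations polynomial in $1/\varepsilon$.
\end{Corollary}

\begin{proof}
We have $(I-B\Theta)B=B(I-\Theta B)$, and $I-\Theta B=\tilde R^{-1}R$ is invertible. So the modulus of $(\tilde F,\tilde B)$ is at most $\omega(c\rho)$, and Theorem \ref{thm:main} applies. Throughout this proof, $c$ denotes constants that may depend on $y$ and the data, but not on $\beta$.

Let $\mathcal E=\E\sum_t\gamma^t|\tilde u_t|^2$. The matrix $\sqrt\gamma(I-B\Theta)A$ has spectral radius below one, and $\phi$ is bounded. Young's convolution inequality therefore gives
\begin{equation}\label{eq:gain}
\E\sum_t\gamma^t|x_t|^2\le c(1+\mathcal E).
\end{equation}
In particular, the quadratic cost is finite exactly when $\mathcal E$ is. Completing the square gives
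\[
x_t^\top Q_xx_t+u_t^\top Ru_t+\gamma\E\big[x_{t+1}^\top Xx_{t+1}\mid x_t,u_t\big]=x_t^\top Xx_t+\tilde q(x_t)+\hf|\tilde u_t|^2+\gamma\sigma^2\operatorname{tr}X .
\]
After telescoping, the quadratic cost equals $\E\sum_t\gamma^t(\tilde q(x_t)+\hf|\tilde u_t|^2)$ plus a term that does not depend on the control.

Now $|\tilde q(x)|\le c(1+|x|)|\phi(x)|$. If this is bounded, clipping at a large $\beta$ changes nothing. In general, \eqref{eq:gain} bounds $\E\sum_t\gamma^t|\tilde q(x_t)|$ by $c(1+\sqrt{\mathcal E})$. Comparison with $\tilde u=0$ then shows that $\mathcal E\le c$ for every control within $1$ of optimal, for either $\tilde q$ or $\tilde q_\beta$. For such controls, clipping changes the cost by at most $\E\sum_t\gamma^t\tilde q(x_t)^2/\beta\le c/\beta$. So a gap $\varepsilon'\le1$ in the clipped problem gives a gap at most $\varepsilon'+c/\beta$ in the original one. For the last claim, take $\beta$ of order $1/\varepsilon$ in Theorem \ref{thm:main}(c) and (d).
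\end{proof}

Applying Corollary \ref{cor:any} to the reduced problem removes Assumption \ref{ass} here as well.

\subsection{Convergence with Finitely Many Rollouts}\label{sec:zero}

The comparison argument tolerates sampling and rounding errors without amplifying them.

\begin{Theorem}\label{thm:zero}
Suppose the system is $\kappa$-regular, $F$ has at most linear growth, and $B$ has full column rank. Fix $y$ and $\varepsilon,\nu\in(0,1/2)$. There are parameters
\[
\eta\asymp\varepsilon^2,\quad K=O\big(\varepsilon^{-2}\log\tfrac1\varepsilon\big),\quad T=O\big(\log\tfrac1\varepsilon\big),\quad\Lambda=\varepsilon^{-O(1)},\quad N=O\big(\varepsilon^{-2}\log\tfrac1{\varepsilon\nu}\big)
\]
for which Algorithm \ref{alg:zero} returns a controller of cost at most $J^*(y)+\varepsilon$ with probability at least $1-\nu$. The implied constants depend only on $y$ and the problem data. For a fixed system, the samples and arithmetic operations are polynomial in $1/\varepsilon$ and $\log(1/\nu)$.
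\end{Theorem}

The table has size exponential in $n$, and no algorithm avoids an exponential in general. To see this, take $n=p$, $F(x)=x$, $B=I$, $y=0$, $\gamma=1/2$ and $\sigma=1/(100\sqrt n)$. Let $q$ be $0$ on a ball of radius $1/4$ around a random unit vector, and $10$ elsewhere. A near-optimal controller must locate the ball, but any given point lies in it with probability $e^{-\Omega(n)}$. The constants in Theorem \ref{thm:main} are polynomial in $n$ for this example.

\begin{proof}[Proof of Theorem \ref{thm:zero}]
Here $c$ denotes constants that depend only on $y$ and the data. Let $V_k(z)$ be the expected cost of an infinite rollout of $\pi_k$ from $z$, and define $W_k$ and $Q_k$ from $J_k$ as before. All applied actions have norm at most $P$, so \eqref{eq:bell}, \eqref{eq:Wreg} and \eqref{eq:Qlip} still hold. If $|a_k([z])|\le P$, then $V_k(z)=Q_k(z,a_k([z]))$. Otherwise $V_k(z)=\gamma J(z;0)\le M$. In both cases $|V_k(z)-V_k([z])|\le cr$ by \eqref{eq:Wreg}.

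Let $\zeta>0$, and let $n_\Lambda$ count the grid points with $|z|\le\Lambda$. Rollout costs lie in $[0,U]$. Choose $T$ and $N$ with
\[
\gamma^TU\le\zeta/2,\qquad N\ge2U^2\zeta^{-2}\log\big(2K(n_\Lambda+1)/\nu\big).
\]
By Hoeffding's inequality, applied conditionally on earlier rounds, all estimates are within $\zeta$ of their true values with probability at least $1-\nu$. Fix such an outcome. Then $\widehat V_k\le V_k+\zeta$ on all of $\mathcal G$.

For $z\in\mathcal G$ and $u\in r\Z^p$, we claim that
\[
V_k(z)\le Q_k(z,u)+G|a_k(z)-u| .
\]
If $|a_k(z)|\le P$, this is \eqref{eq:Qlip}. Otherwise
\[
V_k(z)\le\hf P^2\le\hf|u|^2+P(P-|u|)\le\hf|u|^2+P|a_k(z)-u| .
\]
Now repeat Step 1 of the previous proof on $r\Z^p$, with targets $y'\in\mathcal G$ and $c_0=0$. Use the lattice operators of Lemma \ref{lem:kernel}, for which $\eta G\lambda=\hf$ and $m/(2\eta)=pGr$. With $\alpha_k=\eta(1-\eta)^{K-1-k}$, we get
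\begin{equation}\label{eq:up2}
v_K(z)\le\hf|u|^2+\sum_{k<K}\alpha_kW_k(z+Bu)+\zeta+pGr\qquad(z\in\mathcal G,\ u\in r\Z^p).
\end{equation}
Let $(z_t,u_t)$ be an optimal trajectory, independent of the algorithm. Use \eqref{eq:up2} at $[z_t]$, with $u_t$ rounded toward zero in each coordinate:
\begin{equation}\label{eq:up3}
v_K([z_t])\le\sum_{k<K}\alpha_kQ_k(z_t,u_t)+\hf\Gamma_K|u_t|^2+\zeta+cr .
\end{equation}

For the lower bound, unroll the update to get $v_K=\sum_k\alpha_k\mathsf S^{K-1-k}\widehat V_k$. Here $\mathsf S^jf(z)=\E f(z+BY_j)$ for a simple random walk $Y_j$ on $r\Z^p$. Put $\rho=r/\sqrt\eta=2pG\sqrt\eta$. Since $\E|Y_j|\le r\sqrt j$, Jensen's inequality gives $\sum_k\alpha_k\E|Y_{K-1-k}|\le\rho$. By \eqref{eq:sub} below,
\[
\sum_k\alpha_k\,\E\,\omega(|Y_{K-1-k}|)\le2\omega(\rho).
\]
Rounding commutes with lattice shifts, and the law of $z_t$ belongs to $\mathcal M$. Therefore
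\begin{align*}
\E v_K([z_t])&\ge\sum_k\alpha_k\E\widehat V_k([z_t])-2U\omega(\rho)\\
&\ge\sum_k\alpha_k\E V_k(z_t)-\zeta-cr-U\,\mathbb P\big(|[z_t]|>\Lambda\big)-2U\omega(\rho).
\end{align*}
Linear growth gives $\E|[z_t]|\le c_1^{t+1}$ for some $c_1>1$. Choose $\chi\in(0,1]$ with $\gamma c_1^\chi<1$. Markov's inequality for the power $\chi$ gives $\sum_t\gamma^t\mathbb P(|[z_t]|>\Lambda)\le c\Lambda^{-\chi}$. Combining these bounds with \eqref{eq:up3} and Lemma \ref{lem:pd},
\[
\sum_{k<K}\alpha_k\big(J_k(y)-J^*(y)\big)\le Me^{-\eta K}+c\big(\zeta+\sqrt\eta+\Lambda^{-\chi}\big).
\]
When $\eta K\ge1$, the weights sum to at least $1/2$. The returned controller is within $2\zeta$ of the best one. It remains to take $\zeta$, $\sqrt\eta$, $\Lambda^{-\chi}$ and $e^{-\eta K}$ to be small multiples of $\varepsilon$. All tables are supported in $|z|\le\Lambda+(K+1)r\|B\|$, which gives the complexity claim.
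\end{proof}

\section{An Example without the Preconditioner}\label{sec:example}

One might suspect that the averaging alone is responsible for Theorem \ref{thm:main}. The following example shows that it is not. The case $r_k=0$ is the plain statewise policy gradient update.

\begin{Proposition}\label{prop:fail}
There is a $1$-regular scalar problem with the following property. Let $\eta_k=2/(k+k_0)$ with $k_0$ sufficiently large, and let $0\le r_k\le2G\eta_k$. Then the iteration
\[
\pi_0=0,\qquad\pi_{k+1}=S_{r_{k+1}}[\pi_k-\eta_kg_k]
\]
satisfies $J_k(0)-J^*(0)\ge5$ for every $k$.
\end{Proposition}

\begin{proof}
Take $F(x)=x$ and $B=\sigma=1$. With $c=e^{1/2}+e^2$, let
\[
q(x)=\frac{10}\gamma\big(c+e^{1/2}\cos x-e^2\cos2x\big).
\]
By \eqref{eq:bell},
\[
W^\pi(y)=10(c+\cos y-\cos2y)+\gamma\,\E V^\pi(y+w_0).
\]
As $\gamma\to0$, the functions $V^\pi$ with $|\pi|\le40$ stay uniformly bounded, and so does $V^*$. Fix $\gamma$ so small that, for all of them, the last term and its first two derivatives are at most $1$ in absolute value. Then
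\[
|(W^\pi)'|\le31,\qquad|(W^\pi)''|\le51,\qquad\pm(W^\pi)'(\pm1)\ge8 .
\]
In particular, the iteration preserves $|\pi_k|\le40$.

Let $y_k(z)=z+\pi_k(z)$ and $\Phi_k(z,y)=y-\eta_k(y-z+W_k'(y))$. Then $y_{k+1}=S_{r_{k+1}}[\Phi_k(\cdot,y_k(\cdot))]$. For large $k_0$, the slope of $\Phi_k$ in $y$ lies in $[0,1+50\eta_k]$. Put
\[
c'=51+8G^2,\qquad d_k=1-c'\sum_{j<k}\eta_j^{3/2},\qquad b_k(z)=\sum_\pm e^{(\pm z-d_k)/\sqrt{\eta_k}} .
\]
Take $k_0$ so large that $d_k\ge3/4$ and $4G^2\eta_k\le1/2$ for all $k$. Note that $|z|\le1+b_k(z)$.

We claim that $y_k\le1+b_k$. This holds for $k=0$. If it holds for $k$, then
\[
\Phi_k(z,y_k(z))\le\Phi_k(z,1)+(1+50\eta_k)b_k(z)\le1-8\eta_k+(1+51\eta_k)b_k(z).
\]
Since $S_rb_k=b_k/(1-r^2/\eta_k)$, it follows that
\[
y_{k+1}(z)\le1-8\eta_k+e^{c'\eta_k}b_k(z)=1-8\eta_k+\sum_\pm e^{(\pm z-d_{k+1})/\sqrt{\eta_k}} .
\]
For real $t$ and $\delta\ge0$ we have $e^t\le e^{(1+\delta)t}+\delta$. Use this with $\delta=\sqrt{\eta_k/\eta_{k+1}}-1\le\eta_k$ to get $y_{k+1}\le1+b_{k+1}$. The same argument gives $y_k\ge-1-b_k$.

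For large $k_0$ and $|z|\le1/2$, we conclude that $|y_k(z)|\le2$. On $[-2,2]$ we have $\cos y\ge\cos2y$, so $Q^*(z,\pi_k(z))\ge10c$. Steering to the nearer of $\pm3$ gives
\[
V^*(z)\le\tfrac92+10(c+\cos3-\cos6)+1\le10c-14 .
\]
By Lemma \ref{lem:pd}, $J_k(0)-J^*(0)\ge14\,\mathbb P(|w_0|\le1/2)>5$.
\end{proof}

\section{Proofs}\label{sec:proofs}

This section proves the lemmas used above.

\subsection{Performance Difference and Comparison}

The first lemma is a form of the identity in \cite{kakade}.

\begin{Lemma}[Performance Difference]\label{lem:pd}
Let $V$ be bounded and Borel. Put $J_V(y)=\E[q(x_0)+V(z_0)]$ and $Q(z,u)=\hf|u|^2+\gamma J_V(z+Bu)$. Along any control $u$ of finite cost,
\[
J_V(y)-J(y;u)=\E\sum_{t\ge0}\gamma^t\big[V(z_t)-Q(z_t,u_t)\big].
\]
\end{Lemma}

\begin{proof}
We have $\E Q(z_t,u_t)=\E[\hf|u_t|^2+\gamma q(x_{t+1})+\gamma V(z_{t+1})]$. The terms containing $V$ telescope to $\E V(z_0)$. The others sum to $\E q(x_0)-J(y;u)$.
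\end{proof}

The next lemma is the key step. It involves no convexity of the $Q$-function.

\begin{Lemma}[Comparison]\label{lem:comp}
Let $Z$ be $\R^p$ or $r\Z^p$. Let $S$ and $D$ be linear operators, scalar and $\R^p$-valued respectively, on continuous functions on $Z$ of at most quadratic growth. Suppose that for some $m\ge0$ and $\lambda>0$:
\begin{enumerate}[(i)]
\item for $b(u)=\hf|u|^2+c$ with any constant $c$, we have $Sb=b+m/2$ and $Db(u)=u$;
\item $|Df|\le\lambda Sf$ whenever $f\ge0$.
\end{enumerate}
Let $\varphi$ be bounded and continuous, and suppose that for all $u\in Z$,
\[
\varphi(u)\le\hf|u|^2+c,\qquad\psi(u)\le\hf|u|^2+c'+G|D\varphi(u)-u| .
\]
If $\eta>0$ and $\eta G\lambda\le1-\eta$, then for all $u\in Z$,
\[
(1-\eta)S\varphi(u)+\eta\psi(u)\le\hf|u|^2+(1-\eta)c+\eta c'+m/2 .
\]
\end{Lemma}

\begin{proof}
Let $f(u)=\hf|u|^2+c-\varphi(u)\ge0$. By (i), $S\varphi(u)=\hf|u|^2+c+m/2-Sf(u)$. By (i) and (ii), $|D\varphi(u)-u|=|Df(u)|\le\lambda Sf(u)$. The left side of the claim is therefore at most
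\[
\hf|u|^2+(1-\eta)(c+m/2)+\eta c'-(1-\eta-\eta G\lambda)\,Sf(u).
\]
Finally, $Sf\ge0$ by (ii).
\end{proof}

\begin{Lemma}[Averaging Operators]\label{lem:kernel}
On $\R^p$, the operators $Sf(u)=\E f(u+r\xi)$ and $D=\nabla S$ satisfy
\begin{equation}\label{eq:harnack}
|Df|\le S|f|/r .
\end{equation}
They satisfy (i) and (ii) with $m=p(p+1)r^2$ and $\lambda=1/r$. On $r\Z^p$, the nearest-neighbor average and the central difference satisfy (i) and (ii) with $m=r^2$ and $\lambda=p/r$.
\end{Lemma}

\begin{proof}
Property (i) follows in both cases by expanding the square. Differentiating the density of $\xi$ gives $Df(u)=r^{-1}\E[f(u+r\xi)\,\xi/|\xi|]$, which proves \eqref{eq:harnack}. On the lattice, for $f\ge0$, the sum $\sum_i|D_if(u)|$ is at most $1/(2r)$ times the sum of $f$ over the $2p$ neighbors of $u$. This equals $(p/r)Sf(u)$.
\end{proof}

\subsection{Positivity of the Preconditioner and Averaging Error}

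\begin{Lemma}[Positivity]\label{lem:semi}
In \eqref{eq:pot}, suppose $|\partial v_k|\le P$ and $\partial^2v_k\preceq I$. Then $H_k\succeq0$ and
\[
I-\partial^2v_{k+1}\succeq\big(\hf-\eta_kL'\big)H_k .
\]
\end{Lemma}

\begin{proof}
Drop the index $k$. We have $H=I-\partial^2s=S_r(I-\partial^2v)\succeq0$. Fix a unit vector $a\in\R^p$ and let $h=a^\top Ha$. Apply \eqref{eq:harnack} along $B$, first to the nonnegative function $a^\top(I-\partial^2v)a$ and then to $a\cdot\partial v$. This gives
\[
|\partial h|\le h/r,\qquad\|H\|\le1+P/r .
\]
Since $H\succeq0$, the second bound implies $|Ha|^2\le(1+P/r)h$. Also $|g|\le P+L$.

From $-\partial v_{k+1}=\pi-\eta Hg$ we get $I-\partial^2v_{k+1}=H-\eta\,\partial(Hg)$. Let $\partial_a$ denote the derivative in the direction $Ba$. Symmetry of the third derivatives of $s$ gives $a^\top(\partial_aH)g=g\cdot\partial h$. The chain rule gives
\[
\partial_ag=(I+\partial^2W)Ha-a,
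\]
with $\partial^2W$ evaluated at $z+B\pi(z)$. Hence
\begin{align*}
a^\top(I-\partial^2v_{k+1})a&=(1+\eta)h-\eta\,g\cdot\partial h-\eta\,(Ha)^\top(I+\partial^2W)Ha\\
&\ge h\Big[1+\eta-\eta\frac{P+L}r-\eta(1+L')\Big(1+\frac Pr\Big)\Big]
=h\Big[1-\eta L'-\frac{\eta G}r\Big].
\end{align*}
Since $r=2G\eta$, this is the claim.
\end{proof}

\begin{Lemma}[Averaging Error]\label{lem:bias}
For $t,\rho\ge0$,
\begin{equation}\label{eq:sub}
\omega(t\rho)\le(1+t)\,\omega(\rho).
\end{equation}
Let $\mu\in\mathcal M$, and let $f$ be bounded and Borel with $|f(z+Ba)-f(z)|\le P|a|$ for all $z,a$. Then
\begin{gather*}
\Big|\int\big(2f(z)-f(z+Ba)-f(z-Ba)\big)\,d\mu\Big|\le P|a|\,\omega(|a|),\\
\Big|\int(f-S_rf)\,d\mu\Big|\le\hf p(p+2)Pr\,\omega(r).
\end{gather*}
\end{Lemma}

\begin{proof}
For \eqref{eq:sub}, split a shift of length at most $t\rho$ into $\lceil t\rceil$ shifts of length at most $\rho$.

Next let $h(z)=f(z)-f(z-Ba)$, so that $|h|\le P|a|$. The first integrand equals $h(z)-h(z+Ba)$, and the definition of $\mathcal M$ gives the first bound.

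By symmetry of $\xi$, the function $f-S_rf$ is half the expectation of that integrand at $a=r\xi$. Its integral is therefore at most $\hf Pr\,\omega(r)\,\E[|\xi|(1+|\xi|)]$ in absolute value, and $\E[|\xi|(1+|\xi|)]=p(p+2)$.
\end{proof}

\section{Conclusions}

For noisy discounted regulators with additive input, global convergence of a deterministic policy gradient method requires neither a small nonlinearity nor convexity in the action. With the closed-loop Jacobian as preconditioner and a vanishing local average, the update obeys a comparison principle, and this is enough to reach the optimal feedback. Several problems remain open: the noise-free undiscounted case, state-dependent input matrices, and an $O(1/K)$ rate for the last iterate. It would also be useful to know which compact policy classes preserve the comparison principle.

\end{document}
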